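# Learning partially quantized neural networks in polynomial time at the exact minimax risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Scott showed that a network which sees its input only through $k$ threshold units has bounded VC dimension, however large the remaining layers are. The resulting guarantee concerns empirical risk minimization (ERM), which is NP-hard already in the plane. We give a learner for these networks that runs in polynomial time in every fixed dimension $d\ge2$ and makes no assumption on the data distribution. Its worst-case excess risk is within a factor $1+o(1)$ of the minimax risk as $k\to\infty$. That risk is asymptotically the risk of filling in a lookup table whose cells are known in advance. Under the assumption that one-way functions exist, no polynomial-time learner does better even for networks with only $O(k)$ weights. For efficient learners, unlimited overparametrization after the first layer is therefore asymptotically free. We also show that ERM needs more than $5.5$ times as many examples as our learner in the worst case.

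## 1 Introduction

Networks with far more weights than training examples often predict well (Zhang et al., 2021). The general VC bounds cannot account for this, since they grow at least linearly with the number of weights (Baum and Haussler, 1989; Bartlett et al., 2019). Wang and Scott (2022) found a family to which VC theory does apply. A *hyperplane arrangement neural network* (HANN) maps its input linearly to $\mathbb R^r$, applies $k$ threshold units, and passes the $k$ bits to an arbitrary network, which we call the *head*. For fixed input dimension and $r\ge2$, the VC dimension is $O(k^r)$ regardless of the size of the head.

This leaves two questions. The first is whether the guarantee can be obtained efficiently. Wang and Scott note that their minimax theorem is about an intractable estimator, and in fact it is NP-hard to decide whether a planar HANN with $k$ units fits a given sample (Megiddo, 1988). The second is what overparametrization costs. A head with $O(k)$ weights gives VC dimension $O(k\log k)$, so a large head appears to cost a polynomial factor in the sample size.

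We answer both questions in fixed dimension, including the leading constant. Let $V\sim k^r/r!$ be the largest number of cells that the first layer can create. We construct a polynomial-time learner whose expected risk, from $n$ examples, exceeds that of the best HANN by at most
$$(c_*+o(1))\sqrt{V/n},\qquad c_*=0.16997\ldots,$$
as $k\to\infty$ and $n/V\to\infty$. No learner does better, even with unlimited time and full knowledge of the first layer.

We then show that, if one-way functions exist, the same risk is unavoidable for polynomial-time learners with polynomially many examples when the head has only $O(k)$ weights. The statistical advantage of the small network is thus out of reach of efficient algorithms, whose sample complexity is governed by the number of cells. Finally, we show that the constant for ERM is at least $1/\sqrt{2\pi}=0.3989\ldots$

### 1.1 Related work

**Learning functions of halfspaces.** In fixed dimension, Bshouty et al. (1998) and Ben-David et al. (1997) learn Boolean functions of halfspaces in polynomial time when the labels come from the class, allowing restricted kinds of noise. Agnostic algorithms are known for product distributions (Harms and Yoshida, 2020) and for Gaussians (Tikhonov and Vasilyan, 2026). Recent distribution-free algorithms aim at subexponential time in high dimension (Alman et al., 2026; arXiv:2612.42369). We know of no earlier polynomial-time agnostic learner that attains even the order $\sqrt{k^r/n}$ for all distributions.

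**Exact minimax constants.** The lower bound obtained from a shattered set is classical (Devroye and Lugosi, 1995). Kontorovich and Pinelis (2019) found its sharp form and the constant $c_*$. Our contribution is a matching upper bound for a class whose cells must themselves be learned.

**Partitions and brackets.** Dynamic programming over recursive partitions is standard for dyadic trees (Donoho, 1997; Scott and Nowak, 2006). We apply it to the hierarchical cuttings of Chazelle (1993). Our brackets for halfspaces come from bottom-vertex triangulation in parameter space (Clarkson, 1988), as do the containers of Braverman et al. (2019). We analyze them by the leave-one-out argument of Vapnik and Chervonenkis (1974).

**Computational sample complexity.** Valiant (1984) observed that pseudorandom functions obstruct learning. Gaps between the sample sizes needed by efficient and by unrestricted learners were proved by Decatur et al. (1999) and Daniely et al. (2013). Our reduction is of this familiar kind. What is new is that an efficient algorithm meets it up to a factor $1+o(1)$.

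## 2 Notations

The integers $d\ge r\ge2$ are fixed throughout, and $k$ is large in terms of $d$. The letter $C$ denotes positive constants that depend only on $d$ and may change between occurrences. We write $\mathbb B=\{\pm1\}$, $[m]=\{1,\dots,m\}$, and
$$V=\binom{k}{\le r}=\sum_{i=0}^r\binom ki .$$
We set $\operatorname{sgn}(0)=1$ and $\tilde x=(x,1)$. The standard normal distribution function is $\Phi$.

For a distribution $P$ of $(X,Y)$, the risk of a classifier is $R_P(f)=P(f(X)\ne Y)$. We abbreviate $P(X\in D)$ to $P(D)$. The *worst-case excess risk* of a possibly randomized learner $\mathcal A$ relative to a class $\mathcal C$ is
$$\mathcal E_n(\mathcal A,\mathcal C)=\sup_P\Big(\mathbb E_{S\sim P^n}R_P(\mathcal A(S))-\inf_{f\in\mathcal C}R_P(f)\Big).$$
The output of $\mathcal A$ need not lie in $\mathcal C$.

A learner is *efficient* if, given $k$ and $n$ examples, both training and prediction use $\operatorname{poly}(n,k)$ arithmetic operations, and take polynomial time in the bit model when the data are rational. The polynomial may depend on $d$.

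## 3 Hyperplane arrangement networks and lookup tables

**Definition 3.1** (Wang and Scott, 2022). The class $\mathtt{HAC}(d,r,k)$ consists of the classifiers
$$x\mapsto h\big(\operatorname{sgn}(\mathbf W^\top x+b)\big),$$
where $\mathbf W\in\mathbb R^{d\times k}$ has rank at most $r$, $b\in\mathbb R^k$, and the head $h:\mathbb B^k\to\mathbb B$ is arbitrary.

Every layered network whose first hidden layer consists of $k$ threshold units lies in $\mathtt{HAC}(d,d,k)$, whatever its later widths and activations. We compare learning this class with a much simpler problem.

**Definition 3.2.** The *table risk* $T(m,n)=\inf_{\mathcal A}\mathcal E_n(\mathcal A,\mathbb B^{[m]})$ is the minimax excess risk for the class of all classifiers on an $m$-point domain.

An arrangement of $k$ hyperplanes in general position in $\mathbb R^r$ has $V$ cells (Buck, 1943), and a set with one point in each cell is shattered. Hence every learner satisfies
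$$\mathcal E_n(\mathcal A,\mathtt{HAC}(d,r,k))\ge T(V,n).\tag{1}$$

The table risk is attained by majority vote. For $p,\beta\in[0,1]$, let $\xi_1,\dots,\xi_n$ be independent and equal to $1,-1,0$ with probabilities $p(1+\beta)/2$, $p(1-\beta)/2$, $1-p$. Define
$$\varphi_n(p,\beta)=p\beta\Big(\Pr\big[\textstyle\sum_i\xi_i<0\big]+\tfrac12\Pr\big[\sum_i\xi_i=0\big]\Big).$$
On a set of mass $p$ where $Y$ has conditional mean $\pm\beta$, this is the expected amount by which majority vote, with random tie-breaking, loses to the better constant label.

For a probability vector $p$ on $[m]$, $\beta\in[0,1]^m$ and $h\in\mathbb B^m$, let $P_{p,\beta,h}$ be the distribution with $P(X=c)=p_c$ and $\mathbb E[Y\mid X=c]=\beta_ch_c$. The next result is essentially that of Kontorovich and Pinelis (2019). Appendix A.1 proves the form we need.

**Proposition 3.3.**

1. For every learner, the expected excess risk under $P_{p,\beta,h}$, averaged over uniform $h$, is at least $\sum_c\varphi_n(p_c,\beta_c)$. The maximum of this sum over $p$ and $\beta$ equals $T(m,n)$.
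2. The quantity $\varphi_n(p,\beta)$ is nonincreasing in $n$.
3. Let $c_*=\max_{z\ge0}z\Phi(-z)=0.16997\ldots$ For $n\ge m$,
$$\big|T(m,n)-c_*\sqrt{m/n}\big|\le Cm/n\qquad\text{and}\qquad T(m,n)\ge C^{-1}\sqrt{m/n}.$$

Our main result is that the lower bound (1) is attained asymptotically, and in polynomial time.

**Theorem 3.4.** There is an efficient learner $\mathcal A$ such that, for all sufficiently large $k$ and all $n\ge V$,
$$\mathcal E_n(\mathcal A,\mathtt{HAC}(d,r,k))\le\big(1+C(\log k)^{-1/8}\big)\,T(V,n).$$

**Remark 3.5.** The theorem places no upper limit on $n$. As $k\to\infty$ and $\varepsilon\to0$, at any relative speed, the number of examples that is necessary and sufficient for expected excess risk $\varepsilon$ is therefore
$$(c_*^2+o(1))\,\frac{k^r}{r!\,\varepsilon^2}.$$
Since the classes increase with $k$, the theorem also gives an efficient learner with excess risk $O(\sqrt{k^r/n})$ for every $k$ and $n$.

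## 4 A polynomial-time learner

The plan is to divide space into simplices, each crossed by about $(\log k)^{3/4}$ of the unknown hyperplanes. This number is small enough that we can list all coarse versions of a local arrangement in polynomial time. It is also large enough that the $O(\log k)$ bits needed to select one are negligible next to the number of labels it can carry. The coarse arrangements leave a small part of the space undecided, and a cruder method handles that part.

We need three tools. A *simplex* in $\mathbb R^r$ will mean a full-dimensional intersection of at most $r+1$ closed halfspaces. A hyperplane *crosses* a set if it meets its interior.

**Theorem 4.1** (Chazelle, 1993; see also Matoušek, 1993). There is an integer $C_0\ge2$, depending only on $r$, with the following property. Given $m$ hyperplanes in general position in $\mathbb R^r$ and $1\le t\le m$, there is a tree of simplices with root $\mathbb R^r$ such that

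1. each internal node is the union of its at most $C_0$ children, which have disjoint interiors;
2. there are at most $C_0(m/t)^r$ leaves;
3. each leaf is crossed by at most $t$ of the hyperplanes.

Such a tree breaks some cells of the arrangement into several pieces. For large $t$, the extra pieces are of lower order.

**Proposition 4.2.** In Theorem 4.1, take $m=k$. The number of pairs consisting of a leaf and an open cell that meets it is at most $(1+C/t)V$.

The proof is in Appendix A.2. The tree depends on the unknown hyperplanes, so the learner has to search over all such trees. The second tool makes this possible.

**Definition 4.3.** A *region* is an intersection of at most $d+2$ closed halfspaces of $\mathbb R^d$. Its *trace* on a sample is the set of examples that it contains. *Hierarchical partitions* of a nonempty trace $A$ are defined recursively:

- The partition $\{A\}$ is hierarchical.
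- If $A$ is the disjoint union of between $2$ and $C_0$ nonempty traces, then hierarchical partitions of these traces together form a hierarchical partition of $A$.

A sample has polynomially many traces. They can be listed in polynomial time, each with a region that we call its *representative*.

**Proposition 4.4.** Given a cost for each trace and an integer $\ell\ge1$, one can find in polynomial time a hierarchical partition of the sample that has least total cost among those with at most $\ell$ parts.

*Proof.* For each trace $A$, in order of increasing size, and each $j\le|A|$, compute the least cost of a hierarchical partition of $A$ with $j$ parts. The recursion tries every decomposition of $A$ into at most $C_0$ traces and every division of $j$ among them. There are polynomially many such choices. ∎

The third tool approximates a halfspace from a short list, abstaining where it is unsure.

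**Definition 4.5.** A list $v_0,\dots,v_j\in\mathbb R^{d+1}$ defines a *bracket* $B=(B^+,B^-)$ by
$$B^{\pm}=\{x:\ \pm\langle v_i,\tilde x\rangle\ge0\text{ for all }i,\text{ with strict inequality for some }i\}.$$
Its *gap* is the complement of $B^+\cup B^-$. The bracket *fits* the halfspace $\{\langle\theta,\tilde x\rangle\ge0\}$ if $\pm\langle\theta,\tilde x\rangle\ge0$ on $B^\pm$.

For a list $Z$ of points, let $\mathcal B(Z)$ be the set of brackets defined by at most $d+2$ vectors, each of which is the unique solution of $d+1$ equations of the following two kinds: $\langle v,\tilde z\rangle=0$ for some $z\in Z$, or a specified coordinate of $v$ equals $1$ or $-1$.

The set $\mathcal B(Z)$ has at most $(|Z|+2)^C$ members and can be listed in polynomial time.

**Proposition 4.6.** Let $Z$ consist of $m\ge0$ independent points from a distribution $\mu$, and let $H$ be a halfspace with $\mu(\partial H)=0$. One can choose a bracket in $\mathcal B(Z)$ that fits $H$ and whose gap has expected $\mu$-mass at most $C/(m+1)$.

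The proof is in Appendix A.3. We can now describe the learner.

**Parameters.** Put
$$\lambda=\lceil(\log_2k)^{1/8}\rceil,\qquad t=\lambda^6,\qquad J=\lambda^{18},\qquad s=\sqrt{V/n},$$
$$N=\lceil C_0(k/t)^r\rceil,\qquad N'=2C_0t^r,\qquad a=\min\{1,\ \lambda^{10}/\lceil1/s\rceil\}.$$
Split the sample into three parts $S_1,S_2,S_{\rm val}$ of size $n_0=\lfloor n/\lambda\rfloor$ and a part $S_{\rm fit}$ of size $n_1=n-3n_0$.

**Tables.** Let $Z$ be the first $\min\{n_0,k^{r+1}\}$ points of $S_1$. A *domain* is an intersection of at most $d+1$ sets $B^+$ with $B\in\mathcal B(Z)$. For a domain $D$, let $Z_D$ be the first $J$ points of $S_2$ that lie in $D$, or all of them if there are fewer.

A *table* consists of a domain $D$ and brackets $B_1,\dots,B_j\in\mathcal B(Z_D)$, where $0\le j\le t$. Its *entries* are the $2^j$ disjoint sets
$$D\cap B_1^{\pm}\cap\dots\cap B_j^{\pm},$$
and its *support* is their union. Each entry is labeled by majority vote among the examples of $S_{\rm fit}$ that it contains, with ties broken by a fair coin. We also allow one table with empty support.

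There are at most $k^C$ domains. Each carries at most $(J+2)^{Ct}$ tables, and $t\log J=O(\log k)$. Hence
$$\text{the number of tables is at most }k^C.\tag{2}$$
This bound does not depend on $n$.

**Candidates.** From now on, traces are taken on $S_{\rm val}$. A *local rule* is a hierarchical partition of $S_{\rm val}$ with at most $N'$ parts, together with a label for each part. It predicts $+1$ exactly on the union of the representatives of its positive parts.

A *candidate* consists of

- a hierarchical partition $A_1,\dots,A_\ell$ of $S_{\rm val}$ with $\ell\le N$;
- for each $i$, a table $\sigma_i$ whose support contains no point of $S_{\rm val}\setminus A_i$;
- for each $i$, a local rule $f_i$.

Its classifier $g$ labels $x$ by the first table whose support contains $x$. Let $U$ be the set of points in none of the supports. For $x\in U$, the classifier uses a *fallback*: it predicts $+1$ if and only if, for some $i$, $x$ lies in the representative of $A_i$ and $f_i(x)=+1$.

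**Output.** The learner returns the classifier of a candidate that minimizes the *score*
$$\widehat R(g)+a\widehat P(U),$$
where hats denote averages over $S_{\rm val}$.

*Proof of Theorem 3.4.* The proof has five steps:

1. The score can be minimized in polynomial time.
2. A nearly optimal HANN determines a reference classifier $g^*$ built from tables.
3. The excess risk of $g^*$ is at most about $T(V,n)$, and its tables cover almost all of the mass.
4. Some candidate has the same score as $g^*$.
5. The score bounds the true risk of all candidates, up to an error of lower order.

**Step 1: running time.** By (2) and $2^t\le k^C$, all tables can be listed and labeled in polynomial time. On a validation point in $A_i$, the prediction depends only on $\sigma_i$ and $f_i$. So $n_0$ times the score is the sum over $i$ of
$$\#\{\text{errors of }\sigma_i\text{ on }A_i\cap\operatorname{supp}\sigma_i\}+\#\{\text{errors of }f_i\text{ on }A_i\setminus\operatorname{supp}\sigma_i\}+a\,|A_i\setminus\operatorname{supp}\sigma_i|.$$

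For each trace $A$ and each table $\sigma$ allowed with it, Proposition 4.4 finds the best local rule. Here the cost of a part is the smaller of its two label counts within $A\setminus\operatorname{supp}\sigma$. Minimizing over $\sigma$ then assigns a cost to $A$. One more application of Proposition 4.4 finds the best candidate.

**Step 2: the reference classifier.** Fix $P$ and $\varepsilon>0$. Write $R=R_P$, and let $R^*$ be the infimum of $R$ over $\mathtt{HAC}(d,r,k)$. Choose $f^*$ in the class with $R(f^*)<R^*+\varepsilon$. Its first layer factors through a linear surjection $\mathbb R^d\to\mathbb R^r$. We identify subsets of $\mathbb R^r$ with their preimages.

By raising the biases slightly, we can keep $R(f^*)<R^*+\varepsilon$ and make every pre-activation nonzero almost surely. By dominated convergence, the same risk bound then holds for all nearby arrangements in $\mathbb R^r$. We may therefore assume that the arrangement is in general position.

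Apply Theorem 4.1 with parameter $t$, and let $\Xi$ be the set of leaves, so that $|\Xi|\le N$. For $\Delta\in\Xi$, let $\mathcal H_\Delta$ be the set of hyperplanes that cross $\Delta$.

Next apply Theorem 4.1 to $\mathcal H_\Delta$ with parameter $1$, and cut each resulting leaf along the hyperplane that crosses it, if there is one. This gives a *local tree* with at most $N'$ leaves, each a region crossed by no member of $\mathcal H_\Delta$. If $\mathcal H_\Delta$ is empty, the local tree has one node.

Finally, translate the arrangement and all the trees by a common small vector. For almost every such vector, all the hyperplanes involved, including those that bound the nodes of the trees, have $P$-mass zero. None of these objects depends on the sample.

We now choose a table for each $\Delta\in\Xi$. For each halfspace defining $\Delta$, take the bracket $B\in\mathcal B(Z)$ given by Proposition 4.6. The intersection of the sets $B^+$ is a domain $D_\Delta\subseteq\Delta$. If $P(D_\Delta)=0$, let $\sigma_\Delta$ be the empty table.

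Otherwise, condition on $S_1$ and on the number $n_\Delta$ of points of $S_2$ in $D_\Delta$. The points of $Z_{D_\Delta}$ are then independent with law $P(\,\cdot\mid D_\Delta)$. For each hyperplane in $\mathcal H_\Delta$, take the bracket in $\mathcal B(Z_{D_\Delta})$ that Proposition 4.6 gives for one of its sides. Together with $D_\Delta$, these brackets form the table $\sigma_\Delta$.

The supports of the tables $\sigma_\Delta$ are disjoint up to null sets. Let $U^*$ be the complement of their union. Define $g^*$ to follow the tables on their supports and to equal $f^*$ on $U^*$. Both $g^*$ and $U^*$ are independent of $S_{\rm val}$.

**Step 3: risk and coverage of $g^*$.** The brackets fit their halfspaces. So, up to a null set, each entry of $\sigma_\Delta$ lies in the intersection of $\Delta$ with one cell, and different entries of positive mass lie in different cells. In particular $f^*$ is almost surely constant on each entry. By Proposition 4.2, the total number $m$ of entries of positive mass is at most $(1+C/t)V$.

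Condition on $S_1$ and $S_2$, which determine these entries. Let $p_c$ be their masses and $\pm\beta_c$ their conditional label means. Since $S_{\rm fit}$ is independent of the entries,
$$\mathbb E[R(g^*)\mid S_1,S_2]-R(f^*)\le\sum_{c=1}^m\varphi_{n_1}(p_c,\beta_c).$$

To compare this sum with $T(V,n)$, let $q=1-4/\lambda$ and $L\sim\operatorname{Bin}(n,q)$. Chebyshev's inequality gives $\Pr[L>n_1]\le\lambda^2/n\le1/\lambda$. Keeping each of $n$ observations with probability $q$ turns mass $p$ into mass $qp$. By Proposition 3.3(2),
$$\varphi_n(qp,\beta)=q\,\mathbb E\,\varphi_L(p,\beta)\ge q(1-1/\lambda)\,\varphi_{n_1}(p,\beta).$$

Any $V-1$ or fewer of the numbers $\varphi_n(qp_c,\beta_c)$ have sum at most $T(V,n)$. This follows from Proposition 3.3(1) by putting the remaining mass on one further point. The sum of all $m$ of them is therefore at most $\max\{1,m/(V-1)\}\,T(V,n)$. We conclude that
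$$\mathbb E R(g^*)\le R(f^*)+(1+C/\lambda)\,T(V,n).\tag{3}$$

We turn to $U^*$. Up to a null set, $\Delta\setminus D_\Delta$ is covered by the gaps of at most $d+1$ brackets, so its expected mass is at most $C/|Z|$. Given $S_1$, the gap of each bracket of $\sigma_\Delta$ meets $D_\Delta$ in expected mass at most
$$C\,P(D_\Delta)\,\mathbb E\frac1{\min\{J,n_\Delta\}+1}\le C\Big(\frac{P(D_\Delta)}J+\frac1{n_0}\Big).$$
Here we used that a $\operatorname{Bin}(n_0,p)$ variable $n_\Delta$ satisfies $\mathbb E[1/(n_\Delta+1)]\le1/(n_0p)$. Summing over leaves and brackets gives
$$\mathbb E P(U^*)\le C\Big(\frac N{k^{r+1}}+\frac tJ+\frac{Nt}{n_0}\Big)\le C\big(\lambda^{-12}+\lambda^{-5}s^2\big),$$
because $Nt\le CV/t$ for $r\ge2$. Since $a\le\min\{1,\lambda^{10}s\}$ and $s\le1$,
$$a\,\mathbb E P(U^*)\le Cs/\lambda.\tag{4}$$

**Step 4: a candidate with the same score.** Almost surely, no validation point lies on any hyperplane from Step 2. For each tree of that step, the nonempty traces of its leaves then form a hierarchical partition of $S_{\rm val}$.

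Take the partition given by $\Xi$, and attach $\sigma_\Delta$ to the trace of $\Delta$. This is allowed because $\operatorname{supp}\sigma_\Delta\subseteq\Delta$. In the interior of $\Delta$, the value of $f^*$ depends only on the signs of the hyperplanes in $\mathcal H_\Delta$. So the local tree of $\Delta$ gives a local rule that agrees with $f^*$ on the validation points in $\Delta$.

The resulting candidate has score $\widehat R(g^*)+a\widehat P(U^*)$. By independence, (3) and (4),
$$\mathbb E[\text{minimum score}]\le R(f^*)+(1+C/\lambda)\,T(V,n)+Cs/\lambda.\tag{5}$$

**Step 5: from score to risk.** Condition on everything except $S_{\rm val}$. This fixes all tables and their labels.

Every fallback belongs to the fixed class $\mathcal F$ of classifiers whose positive set is a union of at most $NN'\le CV$ sets, each an intersection of at most $2d+4$ halfspaces. The VC dimension $\Lambda$ of $\mathcal F$ satisfies $\Lambda\le CV\log V\le CV\lambda^8$ (Blumer et al., 1989).

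Let $\sigma$ be a list of at most $N$ tables. Let $U_\sigma$ be the set outside their supports and $w=P(U_\sigma)$. Write $g_{\sigma,f}$ for the classifier that uses these tables and the fallback $f$, and put
$$G_\sigma=\sup_{f\in\mathcal F}\big(R(g_{\sigma,f})-\widehat R(g_{\sigma,f})\big)-a\widehat P(U_\sigma).$$

The errors outside $U_\sigma$ do not depend on $f$, and their contribution to $G_\sigma$ has mean zero. The errors inside $U_\sigma$ contribute at most $w$.

They also contribute at most $C\sqrt{w\Lambda/n_0}$ in expectation. Indeed, after symmetrization, only the $j$ validation points in $U_\sigma$ appear in the Rademacher sum. The expected supremum of that sum is at most $C\sqrt{\Lambda j}$, by the entropy bound for VC classes (Dudley, 1978), and $\mathbb E\sqrt j\le\sqrt{n_0w}$. Therefore
$$\mathbb E G_\sigma\le\min\big\{w,\ C\sqrt{w\Lambda/n_0}\big\}-aw.$$

If $a=1$, the right side is at most zero. Otherwise $a\ge\lambda^{10}s/2$, and maximizing over $w$ gives
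$$\mathbb E G_\sigma\le\frac{C\Lambda}{an_0}\le\frac{C\lambda^9s^2}{\lambda^{10}s}=\frac{Cs}{\lambda}.$$

Changing one validation example changes $G_\sigma$ by at most $2/n_0$. By (2), there are at most $k^{CN}$ lists $\sigma$. The bounded differences inequality and a union bound give
$$\mathbb E\max_\sigma\,(G_\sigma-\mathbb EG_\sigma)\le C\sqrt{\frac{N\log k}{n_0}}\le Cs\sqrt{\frac{\lambda^9}{t^r}}\le\frac{Cs}\lambda,$$
since $t^r\ge\lambda^{12}$.

The risk of the output is at most its score plus $\max_\sigma G_\sigma$. By (5), its expected risk is at most
$$R^*+\varepsilon+(1+C/\lambda)\,T(V,n)+Cs/\lambda.$$
Proposition 3.3(3) gives $s\le C\,T(V,n)$. Letting $\varepsilon\to0$ completes the proof. ∎

## 5 Minimax-optimality among efficient learners

The lower bound (1) uses heads that can store $V$ arbitrary labels. Against efficient learners, pseudorandom labels work equally well, and a small head can produce them.

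**Theorem 5.1.** Assume that there are one-way functions secure against polynomial-size circuits. Then there are threshold architectures for the head, with $O(k)$ weights, whose classes $\mathcal N_k\subseteq\mathtt{HAC}(d,r,k)$ have the following property. For every efficient learner $\mathcal A$ and every constant $K$,
$$\mathcal E_n(\mathcal A,\mathcal N_k)\ge(1-o(1))\,T(V,n)$$
as $k\to\infty$, uniformly over $V\le n\le k^K$.

The proof is in Appendix A.4. Since $\mathcal E_n(\mathcal A,\mathcal C)$ increases with $\mathcal C$, Theorems 3.4 and 5.1 give the following.

**Corollary 5.2.** Under the same assumption, let $\mathcal N_k\subseteq\mathcal C_k\subseteq\mathtt{HAC}(d,r,k)$ and $V\le n\le k^K$. Some efficient learner has worst-case excess risk at most $(1+o(1))T(V,n)$ relative to $\mathcal C_k$, and every efficient learner has at least $(1-o(1))T(V,n)$.

The class $\mathcal N_k$ has VC dimension $O(k\log k)$ (Baum and Haussler, 1989). With unlimited time it can thus be learned from about $k^{r-1}/\log k$ times fewer examples than $\mathtt{HAC}(d,r,k)$. In polynomial time the two classes need asymptotically the same number of examples, and so does every class between them.

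Our last result shows that the estimator analyzed by Wang and Scott has the optimal order but a larger constant.

**Theorem 5.3.** As $k\to\infty$ and $n/V\to\infty$, every empirical risk minimizer over $\mathtt{HAC}(d,r,k)$ satisfies
$$\mathcal E_n(\mathrm{ERM},\mathtt{HAC}(d,r,k))\ge\Big(\frac1{\sqrt{2\pi}}-o(1)\Big)\sqrt{\frac Vn}.$$

The proof, in Appendix A.5, uses a distribution on which each hyperplane can capture signal or help to fit noise, but cannot do both. ERM prefers the noise. Since $1/(2\pi c_*^2)>5.5$, ERM asymptotically needs more than $5.5$ times as many examples as the learner of Theorem 3.4 to reach the same worst-case excess risk.

## 6 Discussion

In fixed dimension, learning a network with a quantized first layer requires asymptotically as many examples as learning a lookup table with known cells, and it can be done in polynomial time. Under a standard cryptographic assumption, the quantity $k^r$ in the VC bound of Wang and Scott also describes what efficient learners need for networks with only $O(k)$ weights.

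The learner is not a practical algorithm. The exponent in its running time grows with $d$, and the factor $1+o(1)$ converges very slowly. It is also improper: its output is a Boolean function of $O(k^r)$ halfspaces. We do not know whether gradient-based training can achieve a comparable guarantee.

## References

- J. Alman, S. Patel and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1989.
- S. Ben-David, N. H. Bshouty and E. Kushilevitz. A composition theorem for learning algorithms with applications to geometric concept classes. *STOC*, 1997.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
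- M. Braverman, G. Kol, S. Moran and R. R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.
- N. H. Bshouty, S. A. Goldman, H. D. Mathias, S. Suri and H. Tamaki. Noise-tolerant distribution-free learning of general geometric concepts. *J. ACM*, 1998.
- R. C. Buck. Partition of space. *Amer. Math. Monthly*, 1943.
- B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 1993.
- K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.*, 1988.
- A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.
- S. E. Decatur, O. Goldreich and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.
- L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 1995.
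- D. L. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 1997.
- R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *J. ACM*, 1986.
- N. Harms and Y. Yoshida. Downsampling for testing and learning in product distributions. arXiv:2007.07449, 2020.
- J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- A. Kontorovich and I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Ann. Statist.*, 2019.
- J. Matoušek. Range searching with efficient hierarchical cuttings. *Discrete Comput. Geom.*, 1993.
- N. Megiddo. On the complexity of polyhedral separability. *Discrete Comput. Geom.*, 1988.
- C. Scott and R. D. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inform. Theory*, 2006.
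- *Subexponential-time agnostic learning of halfspace compositions.* arXiv:2612.42369.
- S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.
- L. G. Valiant. A theory of the learnable. *Commun. ACM*, 1984.
- V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.
- Y. Wang and C. Scott. VC dimension of partially quantized neural networks in the overparametrized regime. *ICLR*, 2022. arXiv:2110.02456.
- C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning (still) requires rethinking generalization. *Commun. ACM*, 2021.

## A Proofs

### A.1 Proof of Proposition 3.3

Every distribution on $[m]\times\mathbb B$ has the form $P_{p,\beta,h}$. Under it, the excess risk of $f$ is $\sum_cp_c\beta_c\mathbb I\{f(c)\ne h_c\}$. For majority vote, the expectation of this quantity is $\sum_c\varphi_n(p_c,\beta_c)$.

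If $h$ is uniform, the likelihood factorizes over $c$, and the majority label at $c$ is a most probable value of $h_c$ given the sample. So majority vote is a Bayes rule, which proves part 1. Part 2 holds because additional observations cannot increase the Bayes error in guessing a sign.

For part 3, let $z=\beta\sqrt{np}$. Then $\varphi_n(p,\beta)=z\rho\sqrt{p/n}$, where $\rho$ lies between $\Pr[\sum\xi_i<0]$ and $\Pr[\sum\xi_i\le0]$. The variance of $\xi_1$ is $p(1-z^2/n)$. There are three cases.

- If $z\ge6$, Chebyshev's inequality gives $z\rho\le1/z<c_*$.
- If $np<72$, then $\varphi_n(p,\beta)\le p\le72/n$.
- Otherwise the variance is at least $p/2$, and the Berry–Esseen theorem gives $\rho\le\Phi(-z)+C/\sqrt{np}$.

In all cases $\varphi_n(p,\beta)\le c_*\sqrt{p/n}+C/n$. The Cauchy–Schwarz inequality now gives $T(m,n)\le c_*\sqrt{m/n}+Cm/n$.

For the reverse inequality, let $z_*=0.75\ldots$ maximize $z\Phi(-z)$, and take $p_c=1/m$ and $\beta_c=z_*\sqrt{m/n}$. The Berry–Esseen theorem gives
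$$\rho\ge\Phi\Big(-\frac{z_*}{\sqrt{1-z_*^2/n}}\Big)-C\sqrt{m/n}\ge\Phi(-z_*)-C\sqrt{m/n}.$$
Hence $T(m,n)\ge c_*\sqrt{m/n}-Cm/n$. Finally, for a large enough constant integer $K$,
$$T(m,n)\ge T(m,Kn)\ge\tfrac12c_*\sqrt{m/(Kn)}.\qquad∎$$

### A.2 Proof of Proposition 4.2

Let $\Omega$ be a nonempty open convex set. The number of cells meeting $\Omega$ is at most the number of subfamilies of the hyperplanes, including the empty one, that have linearly independent normals and a common point in $\Omega$.

To see this, insert the hyperplanes one at a time. Inserting $H$ increases the number of cells in $\Omega$ by the number of cells that the earlier hyperplanes induce on $\Omega\cap H$. By induction on the dimension, this is at most the number of new subfamilies, which are those that contain $H$.

Apply this bound to the interior of each leaf. A subfamily of size $r$ has a single common point, so it is counted for at most one leaf. Each leaf contributes at most $Ct^{r-1}$ smaller subfamilies. The total is at most
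$$\binom kr+C(k/t)^rt^{r-1}\le(1+C/t)V.\qquad∎$$

### A.3 Proof of Proposition 4.6

Write $H=\{\langle\theta,\tilde x\rangle\ge0\}$ with $\theta\in[-1,1]^{d+1}$, and put $y_z=\operatorname{sgn}\langle\theta,\tilde z\rangle$. The polytope
$$\mathcal P=\{v\in[-1,1]^{d+1}:\ y_z\langle v,\tilde z\rangle\ge0\text{ for all }z\in Z\}$$
contains $\theta$. Start with $\theta_0=\theta$ and $E_0=\mathbb R^{d+1}$, and repeat the following for $i=0,1,\dots$

1. Let $v_i$ be the lexicographically least point of $\mathcal P\cap E_i$. If $v_i=\theta_i$, stop.
2. Let $\theta_{i+1}$ be the last point of $\mathcal P$ on the ray from $v_i$ through $\theta_i$.
3. Among the constraints violated immediately beyond $\theta_{i+1}$, choose the one with the lexicographically least coefficients. Let $E_{i+1}$ be the intersection of its boundary with $E_i$.

The dimension of $E_i$ drops in each round, so at most $d+2$ vectors $v_i$ are produced. Each is a vertex of a face of $\mathcal P$, so they define a bracket in $\mathcal B(Z)$. Their convex hull contains $\theta$, so this bracket fits $H$.

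Each $v_i$ remains lexicographically least in $E_i$ when we keep only the cube and a suitable set of at most $d+1$ sample constraints. This follows from Helly's theorem, applied to the sample constraints and the convex set of points of $E_i\cap[-1,1]^{d+1}$ that precede $v_i$.

Mark sample points that supply these constraints and the constraints chosen in item 3. At most $(d+2)^2$ points are marked. Deleting an unmarked point changes no step of the construction.

Now run the construction on $m+1$ independent points. It does not depend on their order. So, with probability at least $1-(d+2)^2/(m+1)$, deleting the last point $z$ leaves the vectors unchanged. In that case $y_z\langle v_i,\tilde z\rangle\ge0$ for all $i$. Almost surely one of these inequalities is strict, because $y_z\langle\theta,\tilde z\rangle>0$.

Thus $z$ lies in the gap of the bracket built from the first $m$ points with probability at most $(d+2)^2/(m+1)$. This probability is the expected mass of the gap. ∎

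### A.4 Proof of Theorem 5.1

Let the $j$-th first-layer unit compute
$$\operatorname{sgn}(j^r+x_1j^{r-1}+\dots+x_r).$$
These $k$ hyperplanes are in general position in $\mathbb R^r$, so they have $V$ cells. Choose a rational point $x^{(c)}$ with $\operatorname{poly}(k)$ bits in each cell. A polynomial of degree $r$ has at most $r$ roots, so the sign vector of $x^{(c)}$ has at most $r$ sign changes.

**The head.** Such a vector is determined by its first sign and the positions of its sign changes. This code can be computed along a balanced binary tree. A block of length $2^i$ has a code of $O(i+1)$ bits, which $\operatorname{poly}(i+1)$ Boolean gates compute from the codes of its two halves. The total number of gates is
$$\sum_{i\le\lceil\log_2k\rceil}\lceil k/2^i\rceil\operatorname{poly}(i+1)=O(k).$$

The assumption implies the existence of pseudorandom functions $F_\omega:\{0,1\}^\kappa\to\mathbb B$ with keys $\omega\in\{0,1\}^\kappa$ (Goldreich et al., 1986; Håstad et al., 1999). They are computable by circuits of size $\operatorname{poly}(\kappa)$. For a uniform key, no polynomial-size oracle circuit distinguishes $F_\omega$ from a uniformly random function with inverse-polynomial advantage.

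Take $\kappa=\lfloor k^\alpha\rfloor$, where the constant $\alpha>0$ is small enough that the circuit has size $O(k)$. The head computes the code, pads it to $\kappa$ bits and applies $F_\omega$. Each AND, OR or NOT gate is a threshold unit, and each key bit is a unit with only a bias. Letting all weights vary defines $\mathcal N_k$.

**The reduction.** Let $p,\beta$ attain the maximum in Proposition 3.3(1) for $T(V,n)$. Given an oracle $F$, let $h_c$ be its value on the code of $x^{(c)}$. Consider the following test.

1. Draw $n$ examples from $P_{p,\beta,h}$, identifying $c$ with $x^{(c)}$, and run $\mathcal A$ on them to obtain $f$.
2. Draw $c$ from $p$. If $f(x^{(c)})\ne h_c$, accept with probability $\beta_c$. Otherwise reject.

The acceptance probability is the expected excess of the risk of $f$ over the Bayes risk. For $n\le k^K$, the test is a circuit of size $\operatorname{poly}(\kappa)$. The points $x^{(c)}$ and the numbers $p_c,\beta_c$ are built into it, with enough bits that rounding has a negligible effect.

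For a random oracle, the test accepts with probability at least $T(V,n)$, by Proposition 3.3(1). For each oracle $F_\omega$, the class $\mathcal N_k$ contains a Bayes classifier, so the test accepts with probability at most $\mathcal E_n(\mathcal A,\mathcal N_k)$. Pseudorandomness therefore forces
$$\mathcal E_n(\mathcal A,\mathcal N_k)\ge T(V,n)-1/n$$
for all large $k$ and all $V\le n\le k^K$. By Proposition 3.3(3), $1/n=o(T(V,n))$. ∎

### A.5 Proof of Theorem 5.3

Let $s=\sqrt{V/n}$ and $\tau=\sqrt{2/\pi}$. Fix $0<b<\tau$ and an integer $Q>r$. We construct a distribution supported in $\mathbb R^r\subseteq\mathbb R^d$.

**Noise points.** Take an arrangement of $k$ hyperplanes in general position and one point in each of its $V$ cells. Translate them so that all the points lie in $\{x_1<0\}$. These points share mass $1-bs$ equally, and their labels are fair coins.

**Signal pairs.** On each hyperplane $L_j=\{x_1=j\}$, $j\in[k]$, choose $Q$ generic base points. Any hyperplane containing more than $r$ base points is then one of the $L_j$. Replace each base point $z\in L_j$ by the pair $z\pm\delta e_1$, with deterministic labels $\pm(-1)^j$. These $2kQ$ points share mass $bs$ equally. A HANN with hyperplanes $L_1,\dots,L_k$ labels all of them correctly.

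Call a first-layer unit *special* if it separates more than $r$ pairs. As $\delta\to0$, every limit of special hyperplanes is one of the $L_j$. By compactness, we can therefore choose $\delta$ so small that each special unit separates at most $Q$ pairs and is constant on the noise points.

**Correlations.** Let $\Gamma(f)=\mathbb E[Yf(X)]=1-2R_P(f)$, and let $\widehat\Gamma$ be its empirical version, which ERM maximizes. The maximum of $\Gamma$ over the class is $bs$.

Suppose that $f$ has $uk$ special units. Unseparated pairs and noise points contribute nothing to $\Gamma(f)$, so
$$|\Gamma(f)|\le bs\,(u+r/Q).\tag{6}$$
Uniformly over $f$, the contribution of the signal points to $\widehat\Gamma(f)$ differs from $\Gamma(f)$ by at most the total absolute error in their empirical frequencies. The expectation of this error is at most $\sqrt{2kQ/n}=o(s)$.

The first layer of $f$ divides the noise points into $m$ classes, where
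$$m\le\binom{(1-u)k}{\le r}\le\big((1-u)^2+o(1)\big)V.$$
For a fixed partition, the largest possible contribution of the noise points to $\widehat\Gamma$ is $1/n$ times the sum, over classes, of the absolute label sum in the class. For a class of mass $p$, this absolute sum has mean $\tau\sqrt{np}+O(1)$, by the $L^1$ form of the Berry–Esseen theorem. The contribution therefore has mean at most $\tau\sqrt{m/n}+Cs^2$.

There are at most $\exp(Ck\log k)$ possible partitions. By the bounded differences inequality, the expected largest deviation from these means is $O(\sqrt{k\log k/n})=o(s)$.

Let $\hat f$ be the output of ERM, and let $\bar u$ be the expected value of its $u$. The preceding estimates give
$$\mathbb E\widehat\Gamma(\hat f)\le s\big(\tau(1-\bar u)+b(\bar u+r/Q)+o(1)\big).$$

The arrangement used to choose the noise points has no special unit, since each of its hyperplanes separates noise points. Label each of its cells by the majority label at its noise point. Comparing $\hat f$ with this classifier and using (6), we get
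$$\mathbb E\widehat\Gamma(\hat f)\ge s\big(\tau-br/Q-o(1)\big).$$
It follows that $\bar u\le 2br/(Q(\tau-b))+o(1)$. By (6), the expected excess risk of ERM is at least
$$\frac{bs}2\Big(1-\frac{2br}{Q(\tau-b)}-\frac rQ-o(1)\Big).$$
Let $Q\to\infty$ and then $b\to\tau$. Since $\tau/2=1/\sqrt{2\pi}$, the theorem follows. ∎
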